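# Embedding analytic stopper-controller games in exit-time control problems near maturity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jourdain and Martini found that minimizing a European price over time produces an American payoff with the same price in the continuation region, provided that the minimizer is continuous in the state. Larsson, Müller and Teichmann carried this over to stopper-controller games. In these results the payoff of the game cannot be prescribed. We prove an embedding theorem for a prescribed payoff $f$, in any dimension and for fully non-linear elliptic generators $L$. We assume analytic data, a transversal sign change of $Lf$ across a compact hypersurface, and uniform bounds at infinity. For short maturities, the game is then embedded exactly in a single-player problem that ends on leaving a fixed neighbourhood of the continuation region. For uniformly elliptic controlled diffusions, a terminal payoff alone achieves this locally up to an error $O(e^{-c/t})$, where $t$ is the time to maturity. An example shows that this error and the restriction to short maturities are unavoidable in general.

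## 1. Introduction

In their work on American options in the Black-Scholes model, Benjamin Jourdain and Claude Martini [6, 7] introduced the following construction. Let $v(t,x)$ be the price of a European claim with time to maturity $t$, and suppose that
$$
f(x):=\min_{0\le t\le T}v(t,x)=v(\vartheta(x),x)\quad\text{for a continuous function }\vartheta. \tag{1.1}
$$
Since $v\ge f$, the European price dominates the price $u$ of the American claim with payoff $f$. If $t\ge\vartheta(x)$, the holder can wait until the remaining time equals $\vartheta(X)$, and at that moment $v=f$. Hence $u(t,x)=v(t,x)$. Martin Larsson, Marvin Müller and Josef Teichmann [12, Corollary 2.10 and Theorem 3.1] showed that this remains true for non-linear evaluations and in several dimensions. Games whose payoff has the form (1.1) are therefore embedded in single-player control problems.

These theorems give no means of deciding whether a given game is of that form. Jourdain and Martini showed that some analyticity of $f$ is necessary and left the characterization open. Sören Christensen, Jan Kallsen and Matthias Lenga [5] obtained a sufficient criterion in the univariate Black-Scholes model. It is phrased in terms of the solution of an auxiliary optimization problem, and they supported it numerically for the put.

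In this article both parts of (1.1) are derived from conditions on the payoff $f$ and the generator $L$. Essentially, the data must be analytic and elliptic, and $0$ must be a regular value of $Lf$ with compact level set. No convexity of $L$ is needed. For short maturities we construct a solution of $v_t=Lv$ on a fixed neighbourhood $E$ of the continuation region. It dominates $f$, touches it exactly along a continuous graph, and equals the value of the game in the continuation region. We know of no earlier result of this kind in several dimensions or for non-linear generators.

The single-player problem has a rebate on $\partial E$, which the optimally stopped game never reaches. In general the rebate cannot be dispensed with, but its effect is exponentially small. Jumps are not covered, and neither are payoffs with a kink in the continuation region, such as the put.

The proof is analytic. At positive times, much is known about the regularity of such free boundaries; see Kinderlehrer and Nirenberg [8], Prüss, Saal and Simonett [13], and Audrito and Kukuljan [2]. Local regularity estimates, however, continue the value function only to a distance of order $\sqrt t$ from the boundary, while an embedding needs a fixed distance as $t\downarrow0$. Continuation over a distance $\delta$ can amplify errors by $e^{C\delta/t}$. We compensate for this with an approximate solution, defined on both sides of the boundary, whose error is $e^{-c/t}$. Its first term is the known self-similar profile behind the square-root law for the exercise boundary; see Lamberton and Villeneuve [11].

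Section 2 contains the main theorem and its consequences for games. The theorem is proved in Section 3. Section 4 treats uncertain volatility, and Section 5 uses Brownian motion to show the limits of the result. Estimates for an ordinary differential equation are collected in Appendix A.

## 2. On the embedding of a given game

### 2.1. Setup

The state space $\mathbb X$ is $\mathbb R^d$ or the flat torus, and $t$ always denotes time to maturity. Let
$$L\psi(x)=F(x,\psi(x),D\psi(x),D^2\psi(x)),$$
where $F$ is continuous and non-decreasing in the matrix argument. For a payoff $f\in C^2(\mathbb X)$ set
$$
G(x,J):=F\big(x,(f,Df,D^2f)(x)+J\big),\qquad \gamma:=Lf,\qquad K:=\{\gamma\ge0\},\qquad\Gamma:=\{\gamma=0\}.
$$
We assume the following.

- **(A.I)** The payoff $f$ is $C^\infty$ near $K$ and real analytic near $\Gamma$. For $x\in K$, the function $F$ is real analytic near $(x,f(x),Df(x),D^2f(x))$, and its derivative $a(x)$ with respect to the matrix argument is positive definite at this point.
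- **(A.II)** The set $\Gamma$ is non-empty and compact, and $D\gamma\ne0$ on $\Gamma$.
- **(A.III)** For $x\in K$ outside some compact set, $\gamma$ and the eigenvalues of $a$ are bounded away from zero, and $G(x,\cdot)$ extends holomorphically to a fixed complex ball around $0$. On this ball, $G$ and its $x$-derivatives up to order four are bounded uniformly in $x$.

Condition (A.III) is void if $K$ is compact. The stopping problem is described by
$$
\min\{u_t-Lu,\ u-f\}=0,\qquad u(0,\cdot)=f. \tag{2.1}
$$

### 2.2. Value functions and optimal stopping

**Theorem 2.1.** *Assume (A.I)–(A.III). There are $T_0>0$, an open set $E\supset K$, and a function $v\in C([0,T_0]\times\overline E)\cap C^{1,2}((0,T_0]\times E)$ solving*
$$v_t=Lv\quad\text{on }(0,T_0]\times E,$$
*such that $v-f$ is bounded together with its derivatives $\partial_t,D,D^2$, and the following holds.*

*(i) There are a closed neighbourhood $E_0\subset E$ of $K$ and a continuous function $\vartheta\colon E_0\to[0,T_0]$ such that $v\ge f$ on $[0,T_0]\times E$, with equality exactly on the graph of $\vartheta$. In particular, if $\vartheta(x)\le T\le T_0$, then*
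$$f(x)=\min_{0\le t\le T}v(t,x),$$
*and $\vartheta(x)$ is the only minimizer.*

*(ii) Let $\mathcal C:=\{(t,x):x\in E_0,\ \vartheta(x)<t\le T_0\}$. Put $u:=v$ on $\mathcal C$ and $u:=f$ elsewhere. Then $u$ is a continuous viscosity solution of (2.1) on $[0,T_0]\times\mathbb X$. Its continuation region $\{u>f\}$ is $\mathcal C$, and smooth fit holds.*

**Remark 2.2.** Part (i) supplies hypothesis (1.1) of [12] at every state reached by the continuation region. Applying the theorem to $-h$ and $\psi\mapsto-L(-\psi)$ gives the version for a minimizing stopper, with $h=\max_tv(t,\cdot)$. The proof also gives an expansion of the exercise boundary to all orders in $\sqrt t$, with an exponentially small remainder; see Proposition 3.5.

We postpone the proof to Section 3 and first discuss games. Let "opt" stand for either $\inf$ or $\sup$, and let
$$
L\psi=\operatorname*{opt}_{\theta\in\Theta}\Big\{\tfrac12\operatorname{tr}\big(\Sigma(x,\theta)D^2\psi\big)+\beta(x,\theta)\cdot D\psi\Big\}-r\psi+\ell(x). \tag{2.2}
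$$
Here $\Theta$ is a compact metric space, $\Sigma$ and $\beta$ are bounded and continuous, and $\Sigma$ is uniformly positive definite. The functions $\ell$ and $f$ are continuous and of polynomial growth, and $r\in\mathbb R$.

Let $\mathcal P(x)$ be the set of laws under which the continuous coordinate process $X$ is an Itô process started at $x$, with drift $\beta(X_s,\theta_s)$ and covariance $\Sigma(X_s,\theta_s)$ for some progressive $\Theta$-valued process $(\theta_s)$. Write
$$
\mathcal E_x:=\operatorname*{opt}_{\mathbb P\in\mathcal P(x)}\mathbb E^{\mathbb P},\qquad \Pi_\tau(V):=\int_0^\tau e^{-rs}\ell(X_s)\,ds+e^{-r\tau}V.
$$

**Corollary 2.3.** *Assume (2.2) and (A.I)–(A.III), and let $0<t\le T_0$.*

*(i) With $\varsigma:=t\wedge\inf\{s:X_s\notin E\}$, and with $\tau$ ranging over stopping times,*
$$
u(t,x)=\sup_{\tau\le t}\mathcal E_x\big[\Pi_\tau(f(X_\tau))\big]\quad(x\in\mathbb X),\qquad v(t,x)=\mathcal E_x\big[\Pi_\varsigma(v(t-\varsigma,X_\varsigma))\big]\quad(x\in E).
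$$
*Thus the game and the exit-time control problem have the same value on $\mathcal C$.*

*(ii) Let $g$ be a continuous extension of $v(0,\cdot)$ to $\mathbb X$ with $g-f$ bounded, and let $\tilde v(t,x):=\mathcal E_x[\Pi_t(g(X_t))]$. For each bounded subset of $E_0$ there are $C,c>0$ such that $|\tilde v(t,x)-v(t,x)|\le Ce^{-c/t}$ on it.*

*Proof.* We use two results of Krylov [9, Theorems 2.6.1 and 2.10.1]. Stochastic differential equations with bounded Borel coefficients and uniformly positive definite covariance have weak solutions. For Itô processes with such bounds, Itô's formula holds for continuous functions whose generalized derivatives $\partial_t,D,D^2$ are locally bounded.

The formula applies to $u$. Moreover, $u_t\ge Lu$ almost everywhere, with equality on $\mathcal C$. Let $\tau^*$ be the exit time of $(t-s,X_s)$ from $\mathcal C$, and let $\mathbb P^*$ correspond to a Borel feedback attaining the optimum in $Lu$. Under $\mathbb P^*$, the process $\Pi_s(u(t-s,X_s))$ is a supermartingale, and a martingale up to $\tau^*$. Integrability follows from polynomial growth.

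If opt is $\sup$, this process is a supermartingale under every $\mathbb P$. If opt is $\inf$, it is a submartingale up to $\tau^*$ under every $\mathbb P$. Since $u\ge f$, with equality at $\tau^*$, the first formula follows in both cases. The second follows in the same way from $v_t=Lv$.

The random variables defining $v$ and $\tilde v$ agree on $\{\varsigma=t\}$ and are bounded in $L^2(\mathbb P)$, uniformly in $\mathbb P$. Bounded subsets of $E_0$ have positive distance from $\partial E$. The exponential martingale inequality therefore gives $\mathbb P(\varsigma<t)\le Ce^{-c/t}$, and (ii) follows by Cauchy–Schwarz. ∎

## 3. Kolmogorov equations across a free boundary

### 3.1. Setup

Constants $C,c>0$ depend only on $F$ and $f$. Near $K$ define
$$k:=(2\,aD\gamma\cdot D\gamma+\gamma^2)^{1/2},\qquad y:=\gamma/k,\qquad k_0:=k|_\Gamma.$$
Then $aDy\cdot Dy=\frac12$ on $\Gamma$. Let $\pi$ be the nearest-point projection onto $\Gamma$. The map $x\mapsto(x',y):=(\pi(x),y(x))$ gives analytic coordinates on a collar $\Gamma\times(-3\delta_0,3\delta_0)$. We take $\delta_0$ so small that the data are analytic there and that $y\ge3\delta_0$ on the rest of $K$. A set such as $\{y>-\delta\}$ means the union of $K$ and the indicated part of the collar.

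Around each point of $\Gamma$ we fix a centred analytic chart. By compactness we may assume that the data and $1/k_0$ are holomorphic and uniformly bounded for $x'$ in the unit polydisc. Derivatives in $x'$ are denoted by $\partial_i$ or $D'$. They are absent if $d=1$.

We look for $z=v-f$ and a boundary $y=b(t,x')$ with
$$
z_t=G(x,z,Dz,D^2z),\qquad z=z_y=0\ \text{ on }\{y=b\}. \tag{3.1}
$$

Put $M_n(p):=(2\pi)^{-1/2}\int_0^\infty q^ne^{-(q-p)^2/2}dq$. For $n\ge1$,
$$
M_n'=nM_{n-1},\qquad M_{n+1}=pM_n+nM_{n-1},\qquad M_n''+pM_n'=nM_n. \tag{3.2}
$$
The function $M_3(p)-pM_3'(p)$ decreases on $[0,\infty)$ from a positive value to $-\infty$. Let $\alpha>0$ be its zero, and set
$$\varphi(\xi):=\xi-\alpha+M_3(\alpha-\xi)/M_3'(\alpha).$$
Then
$$
3\varphi-(\xi-\alpha)\varphi'-\varphi''=2(\xi-\alpha),\qquad\varphi(0)=\varphi'(0)=0,\qquad\varphi''(0)=2\alpha. \tag{3.3}
$$
On $\mathbb R$, $\varphi''$ is positive and $\varphi'''$ is bounded. For $\xi\le0$ we have $\varphi''\asymp1+|\xi|$. For $\xi\ge0$, $\varphi'$ is bounded and $\varphi\asymp(1+\xi)\min(1,\xi^2)$.

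### 3.2. The continuation region

**Proposition 3.1.** *For small $t$ there are a function $b$ and a solution $z$ of (3.1) on $\{y\ge b\}$, of class $C^{1,2}$ up to the boundary, with the following properties.*

*(a) We have $|z|+|Dz|+|D^2z|\le C\sqrt t$. Moreover $z>0$ for $y>b$, and $z\ge c\sqrt t\,(y-b)^2$ for $0\le y-b\le\sqrt t$.*

*(b) There is $\varepsilon_1\in(0,\frac18)$ such that, for all small $t_0$ and in every chart, $(\sigma,x')\mapsto b(t_0\sigma^2,x')$ extends holomorphically to the polydisc of radius $4\varepsilon_1$ around $(1,0)$. On this polydisc, $|b+\alpha\sigma\sqrt{t_0}|\le Ct_0$.*

We first treat a linear problem. Let $\xi:=y/\sqrt t+\alpha$ and $Q_T:=\{0<t\le T,\ \xi\ge0\}$, and write
$$
j\omega:=(\omega,\ \sqrt t\,D\omega,\ tD^2\omega,\ t\omega_t),\qquad\mathcal A\omega:=t\omega_t+\tfrac32\omega-t\operatorname{tr}(aD^2\omega).
$$
Let $\mathcal Y$ be the Banach algebra of complex functions on $Q_T$ with norm
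$$\sup|\psi|+\sup_{\tau\le T}\tau^{1/4}[\psi]_{Q_T\cap\{\tau/2\le t\le\tau\}},$$
where $[\cdot]$ is the parabolic Hölder seminorm of exponent $\frac12$. Let $\mathcal X$ consist of the functions $\omega$ that vanish on $\{\xi=0\}$ and for which $j\omega$ has components in $\mathcal Y$, with norm $\|j\omega\|_{\mathcal Y}$. Fix a smooth cutoff $\chi_0(y)$ that equals $1$ for $|y|\le\delta_0$ and is supported in $|y|<2\delta_0$.

**Lemma 3.2.** *For small $T$, the operator $\mathcal A\colon\mathcal X\to\mathcal Y$ is invertible, and $\|\mathcal A^{-1}\|\le C$ independently of $T$.*

*Proof.* We use the Schauder theory for uniformly parabolic linear equations with bounded Hölder coefficients in smooth cylinders [10, Theorems IV.5.2 and IV.10.1]. The Dirichlet problem with compatible data is solvable in Hölder classes. Local Hölder norms of a solution with zero boundary values, and of its derivatives $\partial_t,D,D^2$, are bounded by its supremum and the Hölder norm of the right side on a larger set. Our domain becomes a cylinder under $y\mapsto y+\alpha\sqrt t\,\chi_0(y)$.

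If $\mathcal A\omega=\psi$ and $\omega$ is bounded, then $w=t^{3/2}\omega$ solves $w_t-\operatorname{tr}(aD^2w)=\sqrt t\,\psi$ with zero data. The maximum principle gives $\sup|\omega|\le C\sup|\psi|$. After the dilation $(t,x)\mapsto(t/\tau,x/\sqrt\tau)$, the coefficients and the lateral boundary in $\{\tau/4\le t\le\tau\}$ satisfy smoothness bounds independent of $\tau$. The local estimates therefore give $\|\omega\|_{\mathcal X}\le C\|\psi\|_{\mathcal Y}$.

For existence, multiply $\psi$ by a smooth function of $t/\tau$ that vanishes near $0$ and equals $1$ on $[1,\infty)$. Solve the resulting problem, and let $\tau\downarrow0$ using the uniform estimate. ∎

*Proof of Proposition 3.1.* We fix the boundary by a localized variant of the Legendre transform of Kinderlehrer and Nirenberg [8]. Analyticity then comes from Angenent's parameter method [1]; see also [13].

Consider functions of $(t,x)\in Q_T$ and of further variables in a fixed complex ball. Call such a function *regular* if it is holomorphic in the further variables and is bounded together with its derivatives $t\partial_t$ and $\sqrt tD_x$. By power series expansion, a regular function acts by substitution as a bounded holomorphic map from a ball in a power of $\mathcal Y$ into $\mathcal Y$. The radius and the bound do not depend on $T$.

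*Step 1: scaling.* Write $z=kt^{3/2}(\varphi(\xi)+\rho)$ and $U:=kt^{3/2}\varphi(\xi)$. The function $U-t\gamma$ is a constant multiple of $k\,t^{3/2}M_3(-y/\sqrt t)$, and $t^{3/2}M_3(-y/\sqrt t)$ is annihilated by $\partial_t-\frac12\partial_y^2$. Hence
$$
U_t-\gamma-\operatorname{tr}(aD^2U)=k\sqrt t\,\big(\tfrac12-aDy\cdot Dy\big)\varphi''(\xi)+O(t)=O(t).
$$
The last equality holds because $\frac12-aDy\cdot Dy$ is divisible by $y=\sqrt t(\xi-\alpha)$, and $\varphi''$ has Gaussian decay at $+\infty$.

For bounded $j\rho$ we have $z,Dz=O(t)$ and $D^2z=O(\sqrt t)$. Expanding $G$ and dividing by $k\sqrt t$, the differential equation becomes
$$
\mathcal A\rho=\sqrt t\,\mathcal R(t,x,j\rho). \tag{3.4}
$$
Here $\mathcal R$ is a bounded holomorphic function of $\sqrt t$, $j\rho$, $M_i(\alpha-\xi)$ for $i\le3$, and $(\xi-\alpha)\varphi''(\xi)$. Its remaining dependence on $x$ is $C^1$ with uniform bounds, and analytic in the collar. In particular $\mathcal R$ is regular. In the collar it also extends boundedly and holomorphically to $|\xi|<2$.

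*Step 2: fixing the boundary.* Let $\chi(\xi)$ be smooth, equal to $1$ near $0$, and equal to $0$ for $\xi\ge\frac12$. In the layer $0\le\xi\le1$ use the coordinates $(t,x',\xi)$. For $\omega$ with small $j\omega$, define a small $q$ by
$$\omega_\xi=\chi'\varphi(q)-(1+\chi'q)\varphi'(q).$$
Since $\varphi''(0)\ne0$, $q$ is smooth in $\xi$ and holomorphic in $\omega_\xi$. Set
$$
\hat\xi:=\xi+\chi q,\qquad\rho(t,x',\hat\xi):=\omega(t,x',\xi)-\chi\varphi(q), \tag{3.5}
$$
and put $\rho:=\omega$ outside the layer. For real $\omega$, the map $\xi\mapsto\hat\xi$ is an increasing diffeomorphism onto its image. If $\omega_\xi$ is $C^1$, differentiation gives
$$d\rho=\omega_t\,dt+D'\omega\cdot dx'-\varphi'(q)\,d\hat\xi.$$
Thus $\omega=0$ at $\xi=0$ implies that $\varphi+\rho$ and its $\hat\xi$-derivative vanish at $\hat\xi=q|_{\xi=0}$. These are the boundary conditions in (3.1), with
$$
b=\sqrt t\,(q|_{\xi=0}-\alpha). \tag{3.6}
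$$

We have $-\varphi'(q)=\omega_\xi+O(\omega_\xi^2)$. Second spatial derivatives of $\rho$ are computed from
$$\partial_{\hat\xi}=(1+(\chi q)_\xi)^{-1}\partial_\xi,\qquad\partial_i|_{\hat\xi}=\partial_i-\chi\,(\partial_iq)\,\partial_{\hat\xi}.$$
It follows that $j\rho$ at the image point is a regular function of $j\omega$, equal to $j\omega+O(|j\omega|^2)$. Also $\hat\xi-\xi=O(|j\omega|)$. So (3.4) becomes the case $\mu=0$ of an equation
$$
\mathcal A\omega=\sqrt t\,\mathcal N_1(t,x,\mu,j\omega)+\mathcal N_2(t,x,\mu,j\omega)\cdot j\omega\quad\text{on }Q_T, \tag{3.7}
$$
where $\mathcal N_1,\mathcal N_2$ are regular and $\mathcal N_2(t,x,0,0)=0$.

*Step 3: parameters.* For small $\mu=(\mu_0,\mu')\in\mathbb R\times\mathbb R^d$ let
$$\Phi_\mu(t,x',y):=\big(e^{2\mu_0}t,\ \pi(x'+\chi_0(y)\mu'),\ e^{\chi_0(y)\mu_0}y\big).$$
Outside the collar only $t$ is changed. The map $\Phi_\mu$ sends $Q_{T/2}$ into $Q_T$ and preserves $\xi$ for $|y|\le\delta_0$.

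By the chain rule, $(j\omega)\circ\Phi_\mu$ is $j(\omega\circ\Phi_\mu)$ multiplied by a regular matrix, which is the identity at $\mu=0$. The coefficients of the equation, composed with $\Phi_\mu$, extend to regular functions of complex $\mu$. Indeed, $x$ is moved only where the data are analytic, and $\chi(\xi)$ is unchanged. Where $\xi$ does change, $\xi-\alpha$ is multiplied by a number close to $1$, which preserves the Gaussian decay of $M_i(\alpha-\xi)$. The equation for $\omega\circ\Phi_\mu$ therefore has the form (3.7), and this defines $\mathcal N_1,\mathcal N_2$ for $\mu\neq0$.

For $\|\omega\|_{\mathcal X},|\mu|\le\varepsilon$, the right side of (3.7) has Lipschitz constant at most $C(\sqrt T+\varepsilon)$ in $\omega$. At $\omega=0$ its norm is at most $C\sqrt T$. Choose first $\varepsilon$ and then $T$ small. Lemma 3.2 and the contraction principle give a unique solution $\omega^\mu$ in this ball. It is holomorphic in $\mu$, real for real $\mu$, and of norm at most $C\sqrt T$. Restricting to smaller horizons shows that $|j\omega^\mu|\le C\sqrt t$. By uniqueness,
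$$\omega^\mu=\omega^0\circ\Phi_\mu\quad\text{on }Q_{T/2}\text{ for real }\mu.$$
In particular $\omega^0_\xi$ is $C^1$ in the layer, so Step 2 applies to $\omega^0$ and yields $z$ and $b$.

By (3.6), $b(e^{2\mu_0}t_0,\pi(x'+\mu'))$ is holomorphic in $\mu$ and equals $-\alpha e^{\mu_0}\sqrt{t_0}+O(t_0)$. This gives (b). Finally, $|j\rho|\le C\sqrt t$. Hence $\varphi+\rho$ is uniformly convex in $\hat\xi$ for $\hat\xi\le2$ and positive for $\hat\xi\ge2$, and (a) follows. ∎

### 3.3. A formal solution

In the collar write $z(t,x',y)=Z(t,x',Y)$ with $Y:=y-b$. Then (3.1) reads
$$
Z_t-b_tZ_Y=k_0(Y+b)+\tfrac12Z_{YY}+G_1(x')\cdot J'+G_2(x',Y+b,Z_{YY},J'), \tag{3.8}
$$
with $Z=Z_Y=0$ at $Y=0$. The functions $G_1,G_2$ are holomorphic, and $G_2(x',\cdot)$ vanishes to second order at $0$. The components of $J'$ are
$$
Z,\qquad Z_Y,\qquad\partial_iZ-\partial_ib\,Z_Y,\qquad\partial_iZ_Y-\partial_ib\,Z_{YY},
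$$
$$
\partial_{ij}Z-\partial_ib\,\partial_jZ_Y-\partial_jb\,\partial_iZ_Y+\partial_ib\,\partial_jb\,Z_{YY}-\partial_{ij}b\,Z_Y.
$$
Let $s:=\sqrt t$ and $\eta:=Y/s$. We seek formal series, defined for all $\eta\in\mathbb R$,
$$
Z=\sum_{n\ge1}s^{n+2}z_n(x',\eta),\qquad b=\sum_{n\ge1}s^nb_n(x').
$$
Their sums over $n\le N$ are denoted by $Z^N$ and $b^N$. Primes on $z_n$ denote $\eta$-derivatives. We use the weights
$$W_n(\eta):=M_n\big(\tfrac12\eta^++2\eta^-\big).$$
The factor $\frac12$ makes them barriers for a boundary value problem on $\eta>0$. The factor $2$ makes them barriers for an initial value problem on $\eta<0$.

**Proposition 3.3.** *Equation (3.8) has a formal solution, independent of the chart, with $z_1=k_0\varphi$, $b_1=-\alpha$, and $z_n=z_n'=0$ at $\eta=0$. For $x'$ in the polydisc of radius $\frac34$,*
$$|z_n''|\le C^nW_n,\qquad|b_n|\le C^nW_n(0).$$
*If $n\ge2$ and $\eta\ge0$, then also $|z_n|\le C^nW_n$.*

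*Proof.* We use Nagumo norms and a majorant argument, a standard route to Gevrey bounds; compare [4]. The equation of order $s$ is (3.3). Put
$$\mathcal L_nw:=(n+2)w-(\eta-\alpha)w'-w''.$$
For $n\ge2$, the equation of order $s^n$ is
$$\mathcal L_nz_n-k_0b_n(n\varphi'+2)=2r_n,$$
where
$$
\sum_{n\ge2}s^nr_n=S:=\sum_{l,j\ge2}\tfrac l2\,s^{l+j-1}b_lz_j'+G_1\cdot J'+G_2. \tag{3.9}
$$
The coefficient $r_n$ involves only $z_l,b_l$ with $l<n$.

Differentiating (3.3) gives $\mathcal L_n\varphi'=n\varphi'+2$. We therefore solve $\mathcal L_nw=2r_n$ by Lemma A.2 and set
$$b_n:=-\frac{w'(0)}{2\alpha k_0},\qquad z_n:=w+k_0b_n\varphi'.$$
This prescription is linear in $r_n$, preserves holomorphy in $x'$, and does not depend on the chart.

Let $\mathsf d:=1-\max_i|x_i'|$, and define
$$
m_n:=\sup_{x',\eta}\mathsf d^{\,n-1}\Big(\frac{|z_n''|}{W_n}+\frac{|b_n|}{W_{n-1}(0)}\Big),\qquad\Big\|\sum_{n\ge1}s^nA_n\Big\|:=\sum_{n\ge1}\varepsilon^n\sup_{x',\eta}\mathsf d^{\,n-1}\frac{|A_n|}{W_n}.
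$$
Here $m_1<\infty$, and $\varepsilon$ will be chosen small. The norm is submultiplicative by Lemma A.1. Since $W_{n+1}(0)=nW_{n-1}(0)$ and $\varphi'''$ is bounded, Lemma A.2 gives
$$
m_n\le C\sup\mathsf d^{\,n-1}|r_n|/W_n\qquad(n\ge2). \tag{3.10}
$$

Let $\mathsf X_N:=\sum_{n=2}^Nm_n\varepsilon^n$, and suppose that $\mathsf X_N\le\varepsilon$. We estimate the series $S^N$ obtained by inserting $Z^N,b^N$ in (3.9). Integration from $\eta=0$ gives
$$
\mathsf d^{\,n-1}|z_n'|\le Cm_n\min\{W_{n+1}/n,\ |\eta|W_n\},\qquad\mathsf d^{\,n-1}|z_n|\le Cm_nW_{n+2}/n^2.
$$
By Cauchy's estimate, $|\psi|\le\mathsf d^{-p}$ implies $|\partial_i\psi|\le e(p+1)\mathsf d^{-p-1}$. Consequently $Y+b^N$, $Z^N$, and all derivatives of $Z^N$ in $(x',Y)$ up to order two have norm at most $C\varepsilon$. Furthermore,
$$
|\partial_ib_l|\le Cm_lW_{l+1}(0)\,\mathsf d^{-l},\qquad|\partial_{ij}b_l|\le Cm_l\,l\,W_{l+1}(0)\,\mathsf d^{-l-1}.
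$$
The three inequalities (A.1) now give, in order,
$$
\|\partial_ib^N\cdot A\|\le C\varepsilon\|A\|\ \text{ for every series }A,\qquad\|\partial_{ij}b^N\cdot Z^N_Y\|\le C\varepsilon^3,
$$
$$
\Big\|\sum_{2\le l,j\le N}l\,s^{l+j-1}b_lz_j'\Big\|\le C\varepsilon^{-1}\mathsf X_N^2.
$$
Every term of $J'$ contains a factor $\partial_ib$ or $\partial_{ij}b$, or carries at least one more power of $s$ than $Z_{YY}$. Thus $\|J'\|\le C\varepsilon^2$. For small $\varepsilon$, expanding $G_2$ in a power series gives $\|G_2\|\le C\varepsilon^2$.

The series $S$ and $S^N$ agree up to order $N+1$. So (3.10) yields
$$\mathsf X_{N+1}\le C\|S^N\|\le C_1\big(\varepsilon^2+\varepsilon^{-1}\mathsf X_N^2\big),$$
with $C_1\ge1$ independent of $N$ and $\varepsilon$. Take $4C_1^2\varepsilon\le1$. Starting from $\mathsf X_1=0$, induction gives $\mathsf X_N\le2C_1\varepsilon^2\le\varepsilon$ for all $N$.

This proves the first two bounds, and also $|r_n|\le C^nW_n$ on the smaller polydisc. The last bound follows from the last assertion of Lemma A.2, because $\varphi'$ is bounded on $[0,\infty)$. ∎

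**Lemma 3.4.** *There is $\lambda_0>0$ with the following property. Let $N\ge2$, $s\in\mathbb C$, $\eta\in\mathbb R$ and $\max_i|x'_i|\le\frac12$, and assume that $\lambda:=|s|(\sqrt N+|\eta|)\le\lambda_0$.*

*(a) The pair $(Z^N,b^N)$ satisfies (3.8) up to an error of at most $Ce^{-N}$. Both functions, and their derivatives in $(x',Y)$ up to order two, are $O(\lambda)$.*

*(b) We have $b^N=-\alpha s+O(|s|^2)$ and $Z^N_{YY}=k_0s\varphi''(\eta)+O\big(|s|^2(1+|\eta|)^2\big)$.*

*(c) For $s>0$, real $x'$ and $\eta\ge0$, we have $Z^N\asymp s^3(1+\eta)\min(1,\eta^2)$.*

*Proof.* Fix $x'$ and $\eta$. The functions listed in (a), the components of $J'$, and the truncated double sum in (3.9) are polynomials in $s$ of degree at most $3N$, without constant term. By the preceding proof and Lemma A.1, their $n$-th coefficients are bounded by
$$C^nW_n\le\big(C(\sqrt N+|\eta|)\big)^n.$$
They are therefore $O(\lambda)$ on a disc $\{\lambda\le\lambda_1\}$, with $\lambda_1$ independent of $N$ and $\eta$. For small $\lambda_1$, the function $S^N$ is holomorphic in $s$ and bounded on this disc.

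Up to sign, the error in (3.8) is the part of its Taylor series of order greater than $N$. Cauchy's estimates bound this by $Ce^{-N}$ when $\lambda\le\lambda_1/e$. This proves (a).

For $2\le n\le N$, Lemma A.1 gives $W_n\le C^n(1+|\eta|)^2(\sqrt N+|\eta|)^{n-2}$. Hence, for small $\lambda_0$,
$$\sum_{n=2}^NC^n|s|^nW_n\le C|s|^2(1+|\eta|)^2.$$
This gives (b). For (c), use in addition that $|z_n|\le C^nW_n\min(1,\eta^2)$ when $\eta\ge0$ and $n\ge2$. The terms with $n\ge2$ then sum to at most $C\lambda$ times the first term. ∎

By the implicit function theorem, (3.8) is equivalent for small arguments to
$$
Z_{YY}=H\big(x',\,Y+b,\,D'b,\,D'^2b,\,\mathcal D_bZ\big), \tag{3.11}
$$
where
$$\mathcal D_bZ:=(Z,\ Z_Y,\ D'Z,\ D'Z_Y,\ D'^2Z,\ Z_t-b_tZ_Y).$$
The function $H$ is bounded and holomorphic when the arguments after $x'$ lie in a fixed ball around $0$. We decrease $\lambda_0$ so that, for large $N$, the arguments belonging to $(Z^N,b^N)$ lie in the concentric ball with a quarter of the radius. We also require that $G$ be uniformly elliptic on a ball containing the corresponding real values of $(z,Dz,D^2z)$. The pair $(Z^N,b^N)$ then satisfies (3.11) up to $O(e^{-N})$.

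### 3.4. An exponential estimate

Fix $\varepsilon_0>0$ and $\delta_1\in(0,\delta_0)$ with $2\sqrt{\varepsilon_0}+4\delta_1\le\lambda_0$. For small $t_0$ put
$$\Lambda:=1/t_0,\qquad N:=\lfloor\varepsilon_0\Lambda\rfloor,\qquad s=\sigma\sqrt{t_0}.$$
From now on, $z$ and $b$ are the functions of Proposition 3.1.

**Proposition 3.5.** *For $(\sigma,x')$ in the polydisc of radius $2\varepsilon_1$ around $(1,0)$, the difference $b-b^N$ and its derivatives $\partial_t,D',D'^2$ are $O(e^{-c\Lambda})$.*

*Proof.* Work on $0<t\le4t_0$, $|y|\le\delta_1$. Let $z_+$ be $z$ extended by zero to $y<b$. Let $z^N_+$ equal $Z^N(t,x',y-b^N)$ for $y\ge b^N$, and zero otherwise. Both functions are non-negative, bounded and $C^1$, and they tend to zero uniformly as $t\downarrow0$. We claim that, for a large constant $A$ and small $t_0$,
$$
|z_+-z_+^N|\le\Psi:=Ae^{At}\big(e^{-N}+e^{A\nu^2t-\nu\delta_1}\cosh\nu y\big),\qquad\nu:=\frac{\delta_1\Lambda}{16A}\ge1.
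$$
The inequality is strict near $t=0$ and on $|y|=\delta_1$. Denote the two functions, in either order, by $\overline z$ and $\underline z$. Suppose that $\overline z-\underline z-\Psi$ reaches zero for the first time at some point.

At this point $\overline z>0$, so $\overline z$ is a classical solution there, up to an error $Ce^{-N}$. If $\underline z>0$, the same is true of $\underline z$. Otherwise $\underline z$ vanishes to first order at the point, and identically on a spatial half-neighbourhood. The conditions for a maximum then hold with all derivatives of $\underline z$ replaced by zero, and zero is a supersolution there because $\gamma<0$. In both cases, ellipticity and the Lipschitz continuity of $G$ give
$$\Psi_t\le C\big(\Psi+|D\Psi|+|D^2\Psi|+e^{-N}\big).$$
This is false for large $A$, which proves the claim.

For $|y|\le\delta_1/2$ we have $A\nu^2t-\nu\delta_1+\nu|y|\le-\nu\delta_1/4$, so $\Psi\le Ce^{-c\Lambda}$ there. We already know that $|b-b^N|\le Ct$. Evaluating at $y=\max(b,b^N)$, and using Proposition 3.1(a) or Lemma 3.4(c), we obtain
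$$\sqrt t\,|b-b^N|^2\le Ce^{-c\Lambda}.$$

Thus $b-b^N$ is bounded and holomorphic on the polydisc of radius $4\varepsilon_1$, and exponentially small at its real points. Apply the two-constants theorem on half-discs, one variable at a time. It gives exponential smallness, with a smaller $c$, on the polydisc of radius $3\varepsilon_1$. Cauchy's estimates give the bounds on the derivatives. ∎

### 3.5. The stopping region

**Proposition 3.6.** *There is $\delta>0$ such that, for small $t$, equation (3.11) has a real $C^{1,2}$ solution on $-\delta\le Y\le0$ with $Z=Z_Y=0$ at $Y=0$. The quantities $Z_{YY}$ and $\mathcal D_bZ$ stay in the range where (3.8) and (3.11) are equivalent, and*
$$Z_{YY}\ge c\,(\sqrt t+|Y|).$$

*Proof.* We adapt the contraction proof of the Cauchy–Kovalevskaya theorem due to Walter [14] and Caflisch [3], adding an exponential weight. Fix $t_0$ and a chart. Use the complex variable $w:=(\sigma-1,x')$, with the maximum norm, and the real variable $\zeta:=-\sqrt{t_0}\,\eta\in[0,2\delta]$, where $\delta\le\delta_1$. Then
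$$
\partial_Y=-\sigma^{-1}\partial_\zeta,\qquad\partial_t=\frac{\Lambda}{2\sigma^2}(\sigma\partial_\sigma-\zeta\partial_\zeta),\qquad|b_t|\le C\sqrt\Lambda. \tag{3.12}
$$
Let $I$ denote integration in $\zeta$ from $0$, and put $Z=Z^N+I^2P$. Equation (3.11) becomes
$$
P=\mathcal H(\zeta,w,\mathcal D_bI^2P), \tag{3.13}
$$
where
$$\mathcal H(\zeta,w,V):=\sigma^2\big(H(x',Y+b,D'b,D'^2b,\mathcal D_bZ^N+V)-Z^N_{YY}\big).$$
By Lemma 3.4 and Proposition 3.5, $\mathcal H$ is bounded and holomorphic for $|w|<2\varepsilon_1$ and $V$ in a fixed ball. They also give $|\mathcal H(\zeta,w,0)|\le Ce^{-c_1\Lambda}$. These constants do not depend on $\delta$.

For $B\ge1$ let $\mathsf e:=\varepsilon_1-|w|-B\zeta$. On $\{\mathsf e>0\}$ consider continuous functions that are holomorphic in $w$, with norm
$$\|P\|_B:=\sup e^{-B\Lambda\zeta}\big(|P|+\mathsf e^{1/2}|\nabla_wP|\big).$$
Cauchy's estimate gives $|\nabla_w^2P|\le C\mathsf e^{-3/2}e^{B\Lambda\zeta}\|P\|_B$. Moreover $I\mathsf e^{-1/2}\le2/B$ and $I\mathsf e^{-3/2}\le2\mathsf e^{-1/2}/B$. Since $\mathsf e$ decreases in $\zeta$, it follows that
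$$
\|\Lambda IP\|_B+\|I\nabla_wP\|_B\le\frac CB\|P\|_B.
$$
By (3.12), each component of $\mathcal D_bI^2$ is a sum of products of one or two of these operators, with bounded holomorphic coefficients. For example, $\Lambda\partial_\sigma I^2=(\Lambda I)(I\partial_\sigma)$. Hence
$$
\|\mathcal D_bI^2P\|_B\le\frac CB\|P\|_B. \tag{3.14}
$$
If $V_1,V_2$ are small in the same norm without the exponential weight, the mean value formula gives
$$\|\mathcal H(\cdot,V_1)-\mathcal H(\cdot,V_2)\|_B\le C\|V_1-V_2\|_B,$$
with $C$ independent of $B$.

Fix $B$ so large that the product of this constant and the factor in (3.14) is at most $\frac12$. Then fix $\delta$ with $2B\delta\le\min(c_1/4,\varepsilon_1/2)$. On the ball $\|P\|_B\le e^{-c_1\Lambda/2}$, the unweighted norms of $P$ and $\mathcal D_bI^2P$ are $O(e^{-c_1\Lambda/4})$. For small $t_0$, the right side of (3.13) is therefore a contraction of this ball into itself.

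Its fixed point is defined at least for $|w|<\varepsilon_1/2$ and $\zeta\le2\delta$, and it is real for real $w$. This range covers $-\delta\le Y\le0$. By Lemma 3.4(b),
$$Z_{YY}=k_0s\varphi''(\eta)+O\big((s+|Y|)^2\big)+O(e^{-c_1\Lambda/4})\ge c(s+|Y|),$$
after decreasing $\delta$ and $t_0$ if necessary.

It remains to check that the solutions for different $t_0$ and different charts agree. Near a common real point $(s,x')$, both are holomorphic in $(s,x')$ at fixed $\eta$, and both have zero Cauchy data. Their difference is $I^2P$, where $P=\overline H\cdot\mathcal D_bI^2P$ with a bounded holomorphic coefficient $\overline H$. Apply (3.14) on a small polydisc with a large $B$. It shows that $P=0$ near the centre for a short interval of $\zeta$. By the identity theorem, $P=0$ on the whole polydisc for these $\zeta$. The argument can be repeated with the same step length, which proves agreement. ∎

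### 3.6. Proof of Theorem 2.1

By Proposition 3.1(b), $b=-\alpha\sqrt t+O(t)$ and $b_t=-\alpha/(2\sqrt t)+O(1)$. Choose $T_0$ so small that the preceding results apply and that $b_t<0$ and $-\delta/2<b<0$ on $(0,T_0]$. Let $E:=\{y>-\delta\}$. Define $z$ by Proposition 3.1 for $y\ge b$ and by Proposition 3.6 for $-\delta\le y\le b$.

At $Y=0$ we have $\mathcal D_bZ=0$ from both sides. By (3.11), $Z_{YY}$ also agrees there. Thus $v:=f+z$ is a classical solution of $v_t=Lv$ on $(0,T_0]\times E$. The functions $z,Dz,D^2z$ are bounded, and by the equation so is $z_t$. Hence $v$ extends continuously to $[0,T_0]\times\overline E$.

For $t>0$ we have $z>0$ off $\{y=b\}$. Proposition 3.6 gives $z\ge c|y-b|^3$ for $y\le b$. Letting $t\downarrow0$, we find that $z(0,\cdot)>0$ for $y<0$, while $z(0,\cdot)=0$ on $K$ by Proposition 3.1(a).

Set $E_0:=\{y\ge b(T_0,x')\}$. Put $\vartheta:=0$ on $K$, and define $\vartheta$ on the rest of $E_0$ by $b(\vartheta(x),x')=y$. Since $b$ is continuous and strictly decreasing in $t$, with $b(0,\cdot)=0$, the function $\vartheta$ is continuous. This proves (i).

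We have $\mathcal C=\{t>0,\ y>b\}$. Continuous and smooth fit therefore follow from (3.1). In $\mathcal C$ the function $u$ solves (2.1) classically. The same is true in $\{y<b\}$ and outside $E$, because there $u=f$ and $Lf<0$.

On $\{y=b\}$ the subsolution inequality holds because $u=f$. A test function touching $u$ from below at such a point also touches $v\ge u$ from below. It therefore satisfies the supersolution inequality. This proves (ii). ∎

## 4. Uncertain volatility

Let $0<\underline\sigma<\overline\sigma$, and consider
$$
L\psi=\tfrac12\inf_{\underline\sigma^2I\le\Sigma\le\overline\sigma^2I}\operatorname{tr}(\Sigma D^2\psi)-r\psi+\ell.
$$
The first term equals
$$\tfrac14(\overline\sigma^2+\underline\sigma^2)\operatorname{tr}D^2\psi-\tfrac14(\overline\sigma^2-\underline\sigma^2)\operatorname{tr}|D^2\psi|,$$
which is analytic at invertible matrices. Let $f$ and $\ell$ be analytic and of polynomial growth. Corollary 2.3 applies whenever $K$ is compact, $D^2f$ is invertible on $K$, and $0$ is an attained regular value of $Lf$.

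For example, take $d=2$, $r=0$, and
$$f=x_1x_2,\qquad\ell=\tfrac12(\overline\sigma^2-\underline\sigma^2)+1-|x|^2.$$
Then $Lf=1-|x|^2$, so the game is embedded for short maturities. The generator is not affine in any neighbourhood of $D^2f$.

## 5. Brownian motion

Let $d=1$ and $L=\frac12\partial_x^2$. Take a smooth $\psi\colon\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-\frac12]$ and $1$ on $[\frac12,\infty)$. Set
$$f_m(x):=-\tfrac1{15}x^6+\tfrac53x^4-9x^2+m\psi(x).$$
Since $Lf_0=-(x^2-1)(x^2-9)$, conditions (A.I)–(A.III) hold for small $|m|$, with $K=[-3,-1]\cup[1,3]$. Let $u_m$ be the value of the optimal stopping problem for a Brownian motion $X$ with payoff $f_m$.

**Proposition 5.1.** *Each of the following holds for all small $|m|$, with at most one exception.*

*(i) No continuous $g$ of polynomial growth satisfies $\mathbb E_x[g(X_t)]-u_m(t,x)=O(e^{-A/t})$ as $t\downarrow0$ for all $x\in K$ and all $A>0$.*

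*(ii) For large $T$ we have $u_m(T,\cdot)>f_m$ on $[-3,3]$, but no solution of $v_t=Lv$ on $(0,T)\times(-3,3)$ agrees with $u_m$ on the part of the continuation region in this rectangle.*

Thus the error in Corollary 2.3(ii) is optimal up to the constant $c$, and Theorem 2.1 does not hold for all maturities.

*Proof.* Near $K$ the function $G$ does not depend on $m$, so neither does the function $z$ of Section 3. Hence $u_m-u_{m'}=(m-m')\psi$ for small $t$.

(i) Suppose that such payoffs exist for $m\ne m'$, and let $g$ be their difference. Letting $t\downarrow0$ gives $g=m-m'$ on $[1,3]$. For $x\in[-3,-1]$,
$$\int_0^\infty e^{-p^2/(2t)}\big(g(x+p)+g(x-p)\big)\,dp=O(e^{-A/t})\quad\text{for all }A.$$
A Laplace transform that decays faster than every exponential along the positive axis vanishes identically. So $g$ is odd about every point of $[-3,-1]$. Composing two such reflections shows that $g$ is constant, and hence zero. This is a contradiction.

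(ii) We have $f_0\le27/5$ on $[-3,3]$ and $f_0(\pm4)=48/5$. For large $T$, waiting until $T$ or until the exit from $(-4,4)$ is therefore better than stopping at once. Suppose that solutions $v$ exist for $m\neq m'$. For small $t$, their difference vanishes on $(-3,-1)$ and equals $m-m'$ on $(1,3)$. This contradicts the spatial analyticity of solutions of the heat equation. ∎

## Appendix A. Gaussian moments and an ordinary differential equation

All constants in this appendix are absolute.

**Lemma A.1.** *For $l,j,n\ge1$ we have $W_lW_j\le W_{l+j}$ and $W_{n+1}/W_n\asymp\sqrt n+|\eta|$. In particular, $W_n\le(C(\sqrt n+|\eta|))^n$. Moreover,*
$$
W_{l+1}(0)W_j\le CW_{l+j},\qquad l\,W_{l+1}(0)|\eta|W_j\le CW_{l+j+1},\qquad W_{l+1}(0)|\eta|W_j\le CW_{l+j-1}, \tag{A.1}
$$
*where the third inequality requires $l,j\ge2$.*

*Proof.* Let $p\ge0$. By Hölder's inequality, $n\mapsto M_n(p)$ is log-convex. Thus $q_n:=M_{n+1}/M_n$ increases in $n$, and $M_lM_j\le M_0M_{l+j}\le M_{l+j}$. By (3.2), $q_n=p+n/q_{n-1}$. This gives $q_n\ge\max(p,\sqrt n)$ and $q_n\le q_{n+1}\le p+2\sqrt n$.

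By the monotonicity of $q_n$, it suffices to prove (A.1) for the smallest admissible $j$. Since $M_n'(0)=M_{n+1}(0)\ge M_n(0)$ for $n\ge1$, Taylor's formula gives
$$M_{l+1}(p)\ge M_{l+1}(0)\sum_{i\le l+1}\frac{p^i}{i!}.$$
Together with $M_1\le1+p$ and $M_2\le1+p^2$, this proves the first and third inequalities. Integrating it gives $M_{l+2}(p)\ge l\,M_{l+1}(0)(p+p^2/2)$, which proves the second. ∎

**Lemma A.2.** *Let $n\ge2$, and let $r$ be continuous with $|r|\le W_n$. There is a unique $w\in C^2(\mathbb R)$ with $\mathcal L_nw=r$, $w(0)=0$, and $w=o(\eta^{n+2})$ as $\eta\to+\infty$. It satisfies*
$$|w'|\le CW_{n+1}/n,\qquad|w''|\le CW_n\qquad\text{on }\mathbb R,$$
*and $|w|\le W_n$ on $[0,\infty)$.*

*Proof.* We begin with a first-order estimate. For $m\ge2$,
$$
|\psi(0)|\le W_m(0),\quad|\psi'+(\eta-\alpha)\psi|\le W_{m+1}\quad\Longrightarrow\quad|\psi|\le CW_m. \tag{A.2}
$$
To see this, use the variable $\zeta=|\eta|$ on either half-line. The damping coefficient is then $\zeta\mp\alpha$. In the variation of constants formula, replacing it by $(\zeta-\alpha)^+$ costs at most a factor $e^{\alpha^2/2}$. Furthermore,
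$$\partial_\zeta W_m+(\zeta-\alpha)^+W_m\ge\tfrac m2W_{m-1}+(\zeta-\alpha)^+W_m\ge cW_{m+1}.$$
Here we used $W_{m+1}\le2\zeta W_m+mW_{m-1}$, and $W_m\le CmW_{m-1}$ for $\zeta\le2\alpha$. This proves (A.2).

*The right half-line.* For $\eta>0$ and $2\le m\le n+2$, (3.2) gives
$$\mathcal L_nW_m=\big((n+2-m)M_m+\tfrac34M_m''+\tfrac\alpha2M_m'\big)(\eta/2).$$
Hence $\mathcal L_nW_n\ge2W_n$ and $\mathcal L_nW_{n+2}\ge\frac34n^2W_n$. Solve the equation with zero boundary values on $[0,R]$, and let $R\to\infty$. The maximum principle gives a solution with
$$|w|\le\min\{W_n,\ 2n^{-2}W_{n+2}\}\quad\text{on }[0,\infty).$$
Comparison with small multiples of $W_{n+2}$ gives uniqueness.

By (3.2) and Lemma A.1, the weights $W_n$ and $W_{n+2}$ are comparable on $[0,n^{-1/2}]$ to their values at $0$. So on this interval
$$|w|\le CW_n(0)/n,\qquad|w''+(\eta-\alpha)w'|\le CW_n(0).$$
The mean value theorem gives a point of the interval where $|w'|\le CW_n(0)/\sqrt n$. Integrating back to $0$, we get $|w'(0)|\le CW_{n+1}(0)/n$.

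*The left half-line.* Continue $w$ as a solution of the differential equation. With $\zeta=-\eta$, it reads
$$w_{\zeta\zeta}+(\zeta+\alpha)w_\zeta-(n+2)w=-r.$$
This is a cooperative system for $(w,w_\zeta)$, so its initial value problem obeys a comparison principle. Applied to $W_{n+2}$, the operator on the left gives
$$(3M_{n+2}''+2\alpha M_{n+2}')(2\zeta)\ge3n^2W_n.$$
The function $Cn^{-2}W_{n+2}$ also dominates the initial value and slope of $\pm w$. Thus $|w|\le Cn^{-2}W_{n+2}$ on all of $\mathbb R$.

*The derivatives.* The function $\psi=w'$ satisfies $\psi'+(\eta-\alpha)\psi=(n+2)w-r=O(W_{n+2}/n)$. By (A.2), $|w'|\le CW_{n+1}/n$.

Next let $\psi:=w''+r=(n+2)w-(\eta-\alpha)w'$. Then $\psi(0)=\alpha w'(0)=O(W_n(0))$, and
$$\psi'+(\eta-\alpha)\psi=(n+1)w'+(\eta-\alpha)r=O(W_{n+1}).$$
A second application of (A.2) gives $|w''|\le CW_n$. ∎

## References

1. S. Angenent, Nonlinear analytic semiflows, *Proc. Roy. Soc. Edinburgh Sect. A* 115 (1990), 91–107.
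2. A. Audrito and T. Kukuljan, Regularity theory for fully nonlinear parabolic obstacle problems, arXiv:2208.14791.
3. R. E. Caflisch, A simplified version of the abstract Cauchy–Kowalewski theorem with weak singularities, *Bull. Amer. Math. Soc.* 23 (1990), 495–500.
4. M. Canalis-Durand, J.-P. Ramis, R. Schäfke and Y. Sibuya, Gevrey solutions of singularly perturbed differential equations, *J. Reine Angew. Math.* 518 (2000), 95–129.
5. S. Christensen, J. Kallsen and M. Lenga, Are American options European after all?, *Ann. Appl. Probab.* 32 (2022), 853–892.
6. B. Jourdain and C. Martini, American prices embedded in European prices, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 18 (2001), 1–17.
7. B. Jourdain and C. Martini, Approximation of American put prices by European prices via an embedding method, *Ann. Appl. Probab.* 12 (2002), 196–223.
8. D. Kinderlehrer and L. Nirenberg, Regularity in free boundary problems, *Ann. Scuola Norm. Sup. Pisa Cl. Sci.* (4) 4 (1977), 373–391.
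9. N. V. Krylov, *Controlled Diffusion Processes*, Springer, 1980.
10. O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, *Linear and Quasi-linear Equations of Parabolic Type*, Amer. Math. Soc., 1968.
11. D. Lamberton and S. Villeneuve, Critical price near maturity for an American option on a dividend-paying stock, *Ann. Appl. Probab.* 13 (2003), 800–815.
12. M. Larsson, M. S. Müller and J. Teichmann, Stopper-controller games embedded in single-player control problems, arXiv:2006.09493.
13. J. Prüss, J. Saal and G. Simonett, Existence of analytic solutions for the classical Stefan problem, *Math. Ann.* 338 (2007), 703–755.
14. W. Walter, An elementary proof of the Cauchy–Kowalevsky theorem, *Amer. Math. Monthly* 92 (1985), 115–126.
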